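\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Mallows Model with Unknown Central Ranking:\\ Two Samples Suffice to Learn the Distance Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_\alpha$ \textit{Mallows model} gives a ranking $\pi$ of $n$ items probability proportional to $\exp(-\beta\sum_i|\pi(i)-\sigma(i)|^\alpha)$. Items typically move $W=\beta^{-1/\alpha}$ places from the central ranking $\sigma$. Existing guarantees for learning $(\alpha,\beta)$ either assume that $\sigma$ is known or use enough samples to recover it.

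We show that the central ranking is not needed. From any $m\ge2$ rankings, a polynomial-time estimator learns $(\alpha,\log W)$ with error $O(1/\sqrt{mn})$. This rate is optimal even when $\sigma$ is known. It holds for every $\alpha>0$, uniformly from constant $W$ up to a small constant fraction of $n$. One ranking is not enough, and the joint maximum likelihood estimator is inconsistent for every fixed $m$.

For every $\alpha\ne1$ we also determine the number of samples needed to recover $\sigma$ when the metric is unknown. It is of order $W^{1+2\alpha}\log n$ for $\alpha<1/2$, of order $W^2\log n/\log W$ for $\alpha=1/2$, and of order $W^2\log n$ for $\alpha>1/2$. The main tool is an $O(n)$ variance bound for additive statistics of the model, with a constant independent of the dispersion.
\end{abstract}

\section{Introduction}

A collection of rankings carries two kinds of information: the consensus order, and the way in which individuals depart from it. The Mallows model \cite{mallows,diaconis} represents the first by a central ranking and the second by a distance. Alimohammadi and Asgari \cite{AA} proposed to learn the distance from data, within the family
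\[
\P_{\theta,\sigma}(\pi)\;\propto\;\exp\Big(-\beta\sum_{i=1}^n|\pi(i)-\sigma(i)|^\alpha\Big),\qquad \pi\in S_n .
\]
We parametrize the distance by $\theta=(\alpha,\log W)$, where $W=\beta^{-1/\alpha}$. Thus $W$ is the scale of a typical displacement and $\alpha$ describes its shape.

The estimator of \cite{AA} first recovers $\sigma$ and then fits $\theta$ to the residuals. It is analyzed as the number $m$ of rankings grows with $n$ fixed. When a few judges rank a long list, $\sigma$ cannot be recovered, and its $n$ unknown coordinates bias the fit, as in the Neyman--Scott problem \cite{NS}. It is then unclear whether the distance can be learned at all. We prove three results.

\smallskip\noindent\textbf{Learning the Distance Metric.} The minimax error for $\theta$ is of order $1/\sqrt{mn}$ for every $m\ge2$, whether or not $\sigma$ is known (Theorem~\ref{thm:metric}). The joint maximum likelihood estimator is inconsistent when $m$ is fixed (Proposition~\ref{prop:mle}).

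\smallskip\noindent\textbf{Learning the Central Ranking.} For $\alpha\neq1$, we find the sample complexity of placing every item within any given distance of its true position, up to constant factors. It is the same whether or not $\theta$ is known, and it has a phase transition at $\alpha=1/2$ (Theorem~\ref{thm:center}). For example, let $\alpha=1/4$ and $W=\sqrt n$. Two rankings determine the metric to accuracy $n^{-1/2}$, while recovering $\sigma$ takes order $n^{3/4}\log n$ rankings.

\smallskip\noindent\textbf{Concentration at Every Dispersion.} Every statistic $\sum_i g(i,\pi(i))$ with bounded $g$ has variance $O(n)$, uniformly in $W$ (Theorem~\ref{thm:var}). The proof uses neither convexity of the cost, which fails for $\alpha<1$, nor positive definiteness of the kernel, which fails for $\alpha>2$.

\medskip\noindent\textbf{Related Work.}
The closest work is \cite{AA}. Its error bound for the central ranking becomes informative when $m$ is of order $n^5\log n$, and its marginal decay lemma requires $\alpha\ge1$. Most of the exponents fitted there to real data are below $1$. Our proofs do not use its results.

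For Kendall's distance, Caragiannis, Procaccia and Shah \cite{CPS} recover the center from $O(\log n)$ samples at fixed dispersion. Busa-Fekete, Fotakis, Sz\"or\'enyi and Zampetakis \cite{BFSZ} estimate the dispersion optimally, from one sample if the center is known and after recovering it otherwise. They use a product structure that $L_\alpha$ distances lack, and they ask about other distances. Mukherjee \cite{Muk} and Mukherjee and Tagami \cite{MT} estimate parameters from one sample with a known center, in the scaling $W\asymp n$. Tang \cite{Tang} studies the bias of maximum likelihood for a fixed distance.

Fyodorov and Muirhead \cite{FM} computed the expected average displacement for $\alpha=1$ and asked about its concentration away from $W\asymp n$. Theorem~\ref{thm:var} answers this in one dimension: the standard deviation is $O(W/\sqrt n)$, for every $\alpha$. Drogin and Hern\'andez \cite{DH} proved exponential localization of cycles for one-dimensional spatial permutations. Lemma~\ref{lm:cycle} is a weaker analogue for a pair of samples, and it uses the familiar idea of splitting a cycle by uncrossing two edges.

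Several other ingredients have classical counterparts. Differences of repeated measurements are used in deconvolution \cite{DHM}, and minimum Wasserstein estimators are studied in \cite{BBR}. The exponent $1+2\alpha$ appears in locating a cusp of a density from independent observations \cite{Rao}. Superposing matchings to compare permanents is used in \cite{JSV}, and Fourier duality is used to bound variances of height functions in \cite{EL}.

\section{Parameter Estimation via Rank Differences}\label{sec:est}

Fix an arbitrarily small $a\in(0,1/2]$. Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line. The same holds for the constants implicit in $\asymp$. Write
\[
V(k)=V_\theta(k)=|k/W|^\alpha,\qquad w=\lceil W\rceil,\qquad
\Theta_n=\{\theta:\ a\le\alpha\le1/a,\ \ a\le W\le c_*n\},
\]
where $c_*=c_*(a)>0$ is sufficiently small. In this section $n\ge n_0(a)$. We observe independent rankings $\pi^{(1)},\dots,\pi^{(m)}$ from $\P_{\theta,\sigma}$, with $\theta\in\Theta_n$ and $\sigma$ both unknown. Let
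\[
P_{ij}=P^\theta_{ij}=\P_{\theta,\id}(\pi(i)=j).
\]
This matrix is symmetric, because $\pi$ and $\pi^{-1}$ have the same weight.

\subsection{Step 1: Estimating the distance metric}

Split the rankings into $\lfloor m/2\rfloor$ pairs. Let $\hat q$ be the empirical distribution of the differences $\pi^{(2l-1)}(i)-\pi^{(2l)}(i)$ over all items $i$ and pairs $l$. Relabeling the items does not change $\hat q$, so its law does not depend on $\sigma$. Its mean is
\[
q_\theta(k)=\frac1n\sum_{i,j}P^\theta_{i,j+k}P^\theta_{ij}.
\]
We choose $\hat\theta$ to minimize $\cD(\hat q,q_\theta)$, where $\cD(q,q')=\sum_{k\in\mathbb Z}|q((k,\infty))-q'((k,\infty))|$ is the Wasserstein distance. The next result shows that taking differences loses only a constant factor of the signal.

\begin{proposition}[Separation]\label{prop:sep}
For all $\theta,\theta'\in\Theta_n$, we have $\cD(q_\theta,q_{\theta'})\ge cW\min\{1,|\theta-\theta'|\}$.
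\end{proposition}

\subsection{Step 2: Estimating the central ranking}

The observed positions of an item with central position $i$ are independent draws from row $i$ of $P$. We label each item by its most likely row and sort the labels. The difficulty of this step is measured by
\[
N_\alpha(x)=\frac{x^2}{\int_{1/x}^2y^{2\alpha-2}\,dy},\qquad x\ge1 .
\]
For fixed $\alpha$, this is of order $x^{1+2\alpha}$ if $\alpha<1/2$, of order $x^2/\log(2x)$ if $\alpha=1/2$, and of order $x^2$ if $\alpha>1/2$.

\begin{algorithm}[ht]
\caption{Estimating $\theta$ and $\sigma$}\label{alg}
\DontPrintSemicolon
\KwIn{Rankings $\pi^{(1)},\dots,\pi^{(m)}$, with $m\ge2$.}
Set aside $m_0=\lfloor\epsilon_0m\rfloor$ rankings, where $\epsilon_0=\epsilon_0(a)<1/4$ is a small constant.\;
\textbf{Step 1:} Form $\hat q$ from the other rankings. Find $\hat\theta\in\Theta_n$ that minimizes $\cD(\hat q,q_\theta)$ to within $(mn)^{-1/2}$.\;
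\textbf{Step 2:} Give each item $x$ a label $i$ that maximizes $\prod_lP^{\hat\theta}_{i,\pi^{(l)}(x)}$, where $l$ runs over the rankings set aside. Let $\hat\sigma$ sort the items by label, breaking ties arbitrarily.\;
\Return{$\hat\theta,\hat\sigma$.}
\end{algorithm}

\subsection{Statistical Guarantees}

\begin{theorem}[Two Rankings Suffice]\label{thm:metric}
Algorithm~\ref{alg} can be implemented in randomized time polynomial in $m$ and $n$. For all $m\ge2$, $\theta\in\Theta_n$ and $\sigma\in S_n$,
\[
\E\min\{1,|\hat\theta-\theta|^2\}\le\frac{C}{mn}.
\]
Conversely, under this loss every estimator of either coordinate of $\theta$ has worst-case risk at least $c/(mn)$, even if it is given $\sigma$. If $m=1$ and $\sigma$ is unknown, the worst-case risk is at least $c$.
\end{theorem}

The upper bound holds unchanged if each pair of rankings has its own unknown center. It therefore also covers many different lists, each ranked by only two judges.

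\begin{theorem}[Sample Complexity of the Central Ranking]\label{thm:center}
Let $\theta\in\Theta_n$ with $|\alpha-1|\ge a$, and let $1\le s\le w$ be an integer. Call an estimate $\hat\sigma$ successful if $\max_i|\hat\sigma(i)-\sigma(i)|<s$.
\begin{enumerate}
\item If $m\ge CN_\alpha(w/s)\log n$, then for every $\sigma$, Algorithm~\ref{alg} succeeds with probability at least $0.9$.
\item If $m\le cN_\alpha(w/s)\log n$, then every estimator, even one given $\theta$, fails with probability at least $1/2$ for some $\sigma$.
\end{enumerate}
In particular, exact recovery has sample complexity $\Theta(N_\alpha(w)\log n)$.
\end{theorem}

\begin{remark}\label{rem:footrule}
The formula is false at $\alpha=1$ because of a boundary effect: ordering the top two items then requires $\Omega(w^3)$ samples (Appendix~\ref{app:center}). Theorem~\ref{thm:metric} has no such exception.
\end{remark}

\begin{proposition}[Inconsistency of the Joint MLE]\label{prop:mle}
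For each $m$ there is $\epsilon=\epsilon(a,m)>0$ such that the following holds for all large $n$ and all $\theta\in\Theta_n$. With probability at least $\epsilon$, no maximizer $(\theta',\sigma')$ of the likelihood over all exponents, dispersions and central rankings satisfies $|\theta'-\theta|\le\epsilon$.
\end{proposition}

These results are proved in Appendix~\ref{app:est}, using the estimates of the next section.

\section{Concentration at Every Dispersion}\label{sec:conc}

In this section $a\le\alpha\le1/a$ and $a\le W\le n$. Call a positive symmetric $n\times n$ matrix $A$ \emph{admissible} if $|\log A_{ij}+V(i-j)|\le1$ for all $i,j$, and let $\mu_A(\pi)\propto\prod_iA_{i\pi(i)}$. The choice $A_{ij}=e^{-V(i-j)}$ gives $\P_{\theta,\id}$. We view $\pi$ as a perfect matching between rows and columns, in which the edge $(i,j)$ has length $|i-j|$.

\begin{theorem}[Variance Bound]\label{thm:var}
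Let $A$ be admissible and $\pi\sim\mu_A$. For every $g:[n]^2\to\mathbb R$,
\[
\Var\Big(\sum_ig(i,\pi(i))\Big)\le C\sum_i\big(\E\,g(i,\pi(i))^4\big)^{1/2}.
\]
\end{theorem}

\noindent\textbf{Proof Outline:} We superpose two independent samples. Two rows are correlated only through the event that they lie on the same alternating cycle, and this reduces the problem to intervals of length $w^{O(1)}$. That argument alone loses a power of $w$. To avoid the loss, we mark a constant fraction of the rows at random, in such a way that nearby marked rows become interchangeable. After merging them, the pair of samples becomes a \emph{uniform} Eulerian orientation of a dense multigraph, which we analyze by Fourier inversion. Full proofs appear in Appendix~\ref{app:conc}.

\subsection{Marginal Bounds}

\begin{lemma}\label{lm:marg}
Let $A$ be admissible.
\begin{enumerate}
\item For distinct rows $i_1,\dots,i_r$ and any columns $j_1,\dots,j_r$,
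\[
\mu_A\big(\pi(i_t)=j_t\text{ for all }t\big)\le\prod_{t=1}^r\frac Cw\,e^{-V(i_t-j_t)}.
\]
\item Let $\Lambda\ge1$. There is $c_\Lambda>0$ such that $\mu_A(\pi(i)=j)\ge c_\Lambda/w$ and $\mu_A(\pi(i)=j,\pi(k)=l)\ge c_\Lambda/w^2$, whenever $i\ne k$, $j\ne l$ and the indices involved lie in an interval of length $\Lambda w$.
\end{enumerate}
\end{lemma}

\subsection{Alternating Cycles}

For independent $\pi,\pi'\sim\mu_A$, let $\tau=\pi'^{-1}\pi$. Write $i\sim k$ if rows $i$ and $k$ lie on the same cycle of $\tau$.

\begin{lemma}\label{lm:cycle}
There is an integer $K=K(a)\ge3$ such that $\P(i\sim k)\le C|i-k|^{-5}$ whenever $|i-k|\ge w^K$.
\end{lemma}

\subsection{Eulerian Orientations}

An orientation of a multigraph is \emph{Eulerian} if every vertex has equal in-degree and out-degree. Put $\rho=\lceil w^{1/100}\rceil$.

\begin{lemma}\label{lm:euler}
Let $G$ be a loopless multigraph on $\{1,\dots,L\}$, with $L\le w^K$, whose degrees are even and at most $4w$. Suppose that consecutive vertices are joined by at least $c_0w$ edges, and that the ends of every edge differ by at most $\rho$. Choose an Eulerian orientation uniformly, and let $s_e=\pm1$ according as $e$ points right or left. If $w\ge w_0(c_0,K)$, then for all real numbers $h_e$,
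\[
\E\Big(\sum_eh_es_e\Big)^2\le3\sum_eh_e^2 .
\]
\end{lemma}

\subsection{Homogeneity}

Theorem~\ref{thm:var} implies that most items have nearly the same displacement law. Hence $q_\theta$ is close to a convolution square, which is the starting point for Proposition~\ref{prop:sep}.

\begin{lemma}\label{lm:homog}
Let $p_i$ be the law of $\pi(i)-i$ under $\P_{\theta,\id}$, and let $p=\frac1n\sum_ip_i$. Then $\frac1n\sum_i\|p_i-p\|_1\le C\sqrt{w/n}$.
\end{lemma}

\paragraph{Limitations and Future Work.}
The statistical results do not cover $W>c_*n$, where displacements are comparable to the length of the list and Lemma~\ref{lm:homog} is no longer useful. The constants in Proposition~\ref{prop:sep} come from a compactness argument and are not explicit. The running time relies on a general algorithm for the permanent, and we have run no experiments. It would be interesting to learn an arbitrary cost function $V$ from two rankings.

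\appendix

\section{Proofs for Concentration}\label{app:conc}

Partition $[n]$ into intervals, called \emph{blocks}, with sizes in $[w,2w)$. We use repeatedly that $w\asymp W$, that
\begin{equation}\label{eq:tri}
V(k+l)\le\tfrac54V(k)+CV(l),
\end{equation}
and that $\sum_{k\in\mathbb Z}|k/W|^be^{-\lambda V(k)}\le C_{b,\lambda}\,w$ for $b\ge0$ and $\lambda>0$.

\subsection{Marginal Bounds (Proof of Lemma~\ref{lm:marg})}

Let $Z(S|T)$ be the permanent of $A$ with rows $S$ and columns $T$ deleted. Write $Z(S)=Z(S|S)$ and $Z=\per A$.

\smallskip\noindent\textbf{Step 1: Reduction to principal submatrices.} Let $|S|=|T|$, $I=S\cap T$ and $D=S\triangle T$. We claim that
\begin{equation}\label{eq:sym}
Z(S|T)^2\le\sum_{R\subseteq D}Z(I\cup R)\,Z\big(I\cup(D\setminus R)\big).
\end{equation}
By symmetry of $A$, the left side is $Z(S|T)Z(T|S)$. Superpose a pair of matchings counted by this product. We get a bipartite multigraph $\Gamma$ in which the rows and columns indexed by $D$ have degree one, and the others outside $I$ have degree two. If $\Gamma$ has $b$ cycles of length at least four, it arises from at most $2^b$ pairs, since the endpoints of each path determine how it splits.

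Now add an edge $(x,x)$ for each $x\in D$. The result is bipartite and $2$-regular, so it splits into two perfect matchings. Let $R$ be the set of $x$ whose added edge lies in the first one. Removing the added edges gives a pair counted on the right of \eqref{eq:sym} whose union is $\Gamma$. Flipping cycles of $\Gamma$ gives $2^b$ such pairs. The weight of a pair depends only on $\Gamma$, so \eqref{eq:sym} follows.

\smallskip\noindent\textbf{Step 2: Deleting one point.} Let $h_r$ be the largest of $1$ and the ratios $wZ(S\cup\{i\})/Z(S)$, where $i\notin S$ and $S$ has at most $r$ points in each block. Making $i$ a fixed point shows that $h_r\le ew$. We claim that
\begin{equation}\label{eq:rec}
h_r\le Ch_{r+2}^{1/2}\qquad\text{for }w\ge4,\ r\le w/2 .
\end{equation}
Let $S'=S\cup\{i\}$, and let $\pi$ be a random permutation of $[n]\setminus S'$ weighted by $A$. By \eqref{eq:sym},
\[
\P(\pi(k)=l)=A_{kl}\frac{Z(S'\cup\{k\}\,|\,S'\cup\{l\})}{Z(S')}\le\frac{2h_{r+2}}wA_{kl}.
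\]
Hence $\P(V(\pi(k)-k)>y)\le Ch_{r+2}e^{-y/2}$, and this bound equals $1/2$ when $e^{y/2}=2Ch_{r+2}$.

At least $w-r-1\ge w/4$ points $k\notin S'$ lie in the block of $i$. For such $k$, insert $i$ between $k$ and $l=\pi(k)$. By \eqref{eq:tri}, the weight is multiplied by $A_{ki}A_{il}/A_{kl}\ge ce^{-V(k-l)/4}$. With probability at least $1/2$, this is at least $ch_{r+2}^{-1/2}$. Different pairs $(\pi,k)$ give different permutations. Therefore $Z(S)/Z(S')\ge cwh_{r+2}^{-1/2}$, which is \eqref{eq:rec}.

Applying \eqref{eq:rec} $b=\lfloor w/8\rfloor$ times gives $h_{\lfloor w/4\rfloor}\le C^2(ew)^{2^{-b}}$. This is bounded uniformly in $w\ge1$.

\smallskip\noindent\textbf{Step 3: The upper bound.} Given any $S$, let $S_1$ be its part in the blocks that contain at most $w/4$ of its points. Step 2 gives $Z(S_1)\le(C/w)^{|S_1|}Z$. If a block contains $k>w/4$ points of $S$, the principal submatrix on those points has permanent at least $c^kk!\ge(cw)^k$. So $Z(S_1)\ge(cw)^{|S\setminus S_1|}Z(S)$, and hence $Z(S)\le(C/w)^{|S|}Z$. Now \eqref{eq:sym} gives $Z(S|T)\le(2C/w)^{|S|}Z$, which proves part 1.

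\smallskip\noindent\textbf{Step 4: The lower bound.} By part 1, with probability at least $1/2$ the edges at rows $i,k$ and columns $j,l$ all have length at most $Cw$. On this event, exchange the value at row $i$ with the value $j$, and then the value at row $k$ with the value $l$. All new edges have length $O_\Lambda(w)$, so the weight falls by at most a constant factor. The original permutation is determined by the result and the two partner rows, for which there are $O_\Lambda(w^2)$ choices. This gives the two-point bound. A single exchange gives the one-point bound. \qed

\subsection{Alternating Cycles (Proof of Lemma~\ref{lm:cycle})}

Let $\epsilon=3^{-1/a}/20$ and $K=\lceil16/\epsilon\rceil$. We may assume that $R=k-i\ge w^K$ exceeds a large constant. Define $\ell>0$ by $V(\ell)=\epsilon\log R$, so that $1\le\ell\le R^{\epsilon/8}$. Call an edge of $\pi$ or $\pi'$ \emph{long} if its length exceeds $\ell$. Call an integer $t$ \emph{calm} if no long edge spans an interval that meets $[t-\ell,t+\ell]$.

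By Lemma~\ref{lm:marg}, the probability that $\pi$ has at least $r$ long edges at rows in $[i-3R,i+3R]$ is at most $(CR^{1-\epsilon/2})^r/r!$. The same holds for $\pi'$. Take $r=\lceil R^{1-\epsilon/4}\rceil$. Also, the probability that an edge longer than $R^{\epsilon/8}$ spans an interval meeting $[i-2R,i+2R]$ is at most $CR\exp(-R^{a\epsilon/16}/2)$. So, outside an event of probability $R^{-5}$, all but $CR^{1-\epsilon/8}$ integers in $[i,i+R]$ are calm.

Let $M$ be the largest row on the cycle of $i$. Suppose that $M>t\ge i$ and that $t$ is calm. Follow the cycle once, starting at $i$. Let $x$ be the first row with $\tau(x)>t$, and let $y$ be the last row with $y>t$. One of the two edges from $x$ to $\tau(x)$ spans $t$, so it is not long, and $|\pi(x)-t|\le\ell$. Then neither edge is long, so $|x-t|\le2\ell$. The same bounds hold for $y$.

Exchange $\pi(x)$ and $\pi(y)$. The new cycle of $i$ passes from $x$ directly to $\tau(y)$, so its maximum lies in $[t-2\ell,t]$. The weight falls by a factor of at most $e^{4+2V(3\ell)}\le e^4R^{1/10}$. Each outcome has at most $C\ell^2$ preimages. Thus
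\[
\P(M>t,\ t\text{ calm})\le C\ell^2R^{1/10}\,\P(t-2\ell\le M\le t).
\]
For $i\le u\le i+9R/10$, sum this over the integers $t\in[u+2\ell,u+R/10)$ to get
\[
\frac R{20}\Big(\P(M\ge u+R/10)-R^{-5}\Big)\le C\ell^3R^{1/10}\,\P(M\ge u).
\]
Hence $\P(M\ge u+R/10)\le R^{-1/2}\P(M\ge u)+R^{-5}$. Ten applications give $\P(M\ge i+R)\le CR^{-5}$. \qed

\subsection{Eulerian Orientations (Proof of Lemma~\ref{lm:euler})}

In this proof only, $\pi$ denotes the number. Call $1,\dots,L-1$ the \emph{gaps}. An edge with ends $b<b'$ \emph{covers} the gaps $b,\dots,b'-1$. Each gap is covered by an even number of edges, and by at most $4w\rho$ of them. An orientation is Eulerian exactly when the signs of the edges covering each gap sum to zero.

For $\eta\in[-\pi/2,\pi/2]^{L-1}$, let $\eta_e$ be the sum of $\eta_t$ over the gaps covered by $e$. Since the sums of signs are even, the indicator of being Eulerian is the average over $\eta$ of $\exp(\ii\sum_es_e\eta_e)$. Put $\Phi_F=\prod_{e\notin F}\cos\eta_e$ and $\Phi=\Phi_\emptyset$. Summing over all signs gives
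\begin{equation}\label{eq:fourier}
\E\Big(\sum_eh_es_e\Big)^2\int\Phi=\int\Big(\sum_eh_e^2\,\Phi-\sum_{e\ne f}h_eh_f\sin\eta_e\sin\eta_f\,\Phi_{\{e,f\}}\Big).
\end{equation}
Let $\Omega=\{\max_t|\eta_t|\le w^{-1/8}\}$. On $\Omega$, every $\eta_e$ is $o(1)$ as $w\to\infty$. So $\Phi>0$ there, and the integrand on the right equals
\[
\Phi\Big(\sum_eh_e^2(1+\tan^2\eta_e)-\Big(\sum_eh_e\tan\eta_e\Big)^2\Big)\le2\Phi\sum_eh_e^2 .
\]
We claim that for $|F|\le2$,
\begin{equation}\label{eq:tail}
\int_{\Omega^c}|\Phi_F|\le e^{-\sqrt w}\int|\Phi_F| .
\end{equation}
Since $\Phi_F\le2\Phi$ on $\Omega$, the claim gives $\int_{\Omega^c}|\Phi_F|\le4e^{-\sqrt w}\int_\Omega\Phi$. Also $(\sum_e|h_e|)^2\le2wL\sum_eh_e^2$. So $\int\Phi=(1+o(1))\int_\Omega\Phi$, and the right side of \eqref{eq:fourier} is at most $(2+o(1))\sum_eh_e^2\int_\Omega\Phi$. The lemma follows.

To prove \eqref{eq:tail}, divide the gaps into consecutive groups of size $\rho$, the last possibly smaller. Call a group \emph{active} if it contains a gap with $|\eta_t|>w^{-1/4}$. If $\eta\notin\Omega$, some maximal run of active groups contains a gap with $|\eta_t|>w^{-1/8}$. Fix a candidate run $U$ of $k$ groups. Fix also the coordinates outside $U$, with the neighboring groups inactive. Only the edges covering a gap of $U$ depend on the remaining coordinates. Let $\Psi$ be their contribution to $|\Phi_F|$.

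Use $|\cos x|\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$ for the edges that cover a single gap. The integral of $\Psi$ over the coordinates that make $U$ such a run is then at most
\[
\pi^{k\rho}\exp\big(-c_1w^{3/4}-c_1(k-1)w^{1/2}\big),\qquad c_1=c_0/4 .
\]
For comparison, consider the cube where $|\eta_t|\le1/w$ for all $t\in U$. At most $4wk\rho$ edges cover only gaps of $U$, and they have $|\eta_e|\le\rho/w$. At most $8w\rho$ edges cover gaps both inside and outside $U$. They reach no further than the neighboring groups, so they have $|\eta_e|\le\rho w^{-1/4}$. Since $\cos x\ge e^{-x^2}$ for $|x|\le1$, the integral of $\Psi$ over this cube is at least
\[
w^{-k\rho}\exp\big(-4k\rho^3/w-8\rho^3w^{1/2}\big).
\]
For large $w$, the ratio of the two bounds is at most $\exp(-c_1w^{3/4}/2)$ for every $k$. Integrating over the other coordinates and summing over the at most $L^2$ runs proves \eqref{eq:tail}. \qed

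\subsection{Proof of Theorem~\ref{thm:var}}

Let $\pi,\pi'\sim\mu_A$ be independent. Put
\[
\gamma_i=\|g(i,\pi(i))\|_{L^4},\qquad\xi_i=g(i,\pi(i))-g(i,\pi'(i)),\qquad X_I=\sum_{i\in I}g(i,\pi(i)).
\]

\noindent\textbf{Step 1: Reduction to an interval.} Exchanging $\pi$ and $\pi'$ on the cycle of $i$ is a measure-preserving involution. It negates $\xi_i$, and it fixes $\xi_k$ unless $i\sim k$. Therefore
\[
\big|\Cov\big(g(i,\pi(i)),g(k,\pi(k))\big)\big|=\tfrac12\big|\E\,\xi_i\xi_k\one_{i\sim k}\big|\le2\gamma_i\gamma_k\P(i\sim k)^{1/2}.
\]
Partition $[n]$ into intervals $I$ of size $w^K$, the last possibly smaller. Use Cauchy--Schwarz for adjacent intervals and Lemma~\ref{lm:cycle} for the others. This gives $\Var X_{[n]}\le3\sum_I\Var X_I+C\sum_i\gamma_i^2$.

So we may assume that $g(i,\cdot)=0$ outside one interval $I$. With $Y=\sum_i\xi_i$, we must show that $\E Y^2\le C\sum_i\gamma_i^2$. Since
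\begin{equation}\label{eq:crude}
\|Y\|_{L^4}^2\le4w^K\sum_i\gamma_i^2,
\end{equation}
we may also assume that $w$ exceeds a large constant.

\smallskip\noindent\textbf{Step 2: Marking rows.} Let $B_1,\dots,B_L$ be the blocks within distance $w^2$ of $I$, in order, and let $J$ be their union. Then $L\le w^K$. Let $\Lambda$ be a large constant, chosen in Step 3, and let $B_b^+$ be the set of columns within $\Lambda w$ of $B_b$. There is a constant $\kappa>0$ such that $A\ge\kappa$ on every $B_b\times B_b^+$.

Call a row $i\in B_b$ \emph{eligible} if $\pi(i),\pi'(i)\in B_b^+$. Given $\pi,\pi'$, mark each eligible row independently with probability
\[
\frac{\kappa^2}{A_{i\pi(i)}A_{i\pi'(i)}}\ \ge\ \frac{\kappa^2}{e^2}.
\]
In the joint weight of the permutations and the marks, a marked row contributes the constant $\kappa^2$. An unmarked row $i$ contributes a function of the unordered pair $\{\pi(i),\pi'(i)\}$.

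In the union of the two matchings, merge the marked rows of $B_b$ into one vertex, called \emph{hub} $b$. Let $\mathcal G$ record the set of marked rows and the resulting undirected multigraph. All pairs $(\pi,\pi')$ consistent with $\mathcal G$ have the same weight.

Orient the edges of $\pi$ towards columns and those of $\pi'$ away from columns. Given $\mathcal G$, we can then generate $(\pi,\pi')$ in two stages. First choose a uniform Eulerian orientation of the multigraph. Then, at each hub, assign the outgoing edges and the incoming edges to its marked rows by two independent uniform bijections. This is correct because the number of assignments is the same for all orientations, and each consistent pair arises in exactly $2^d$ ways, where $d$ counts the columns whose two edges are parallel.

Every vertex other than a hub has degree two. So the multigraph splits into \emph{strands}: paths between distinct hubs, paths from a hub to itself, and cycles that avoid the hubs. Each strand is oriented as a whole. Strands of the first kind are the edges of a multigraph $G$ on the hubs, whose degrees are even and at most $4w$. They receive a uniform Eulerian orientation of $G$. The other strands are oriented by independent fair signs. Let $N_i$ be the number of unmarked rows on the strand through row $i$, with $N_i=0$ if $i$ is marked.

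\smallskip\noindent\textbf{Step 3: The multigraph is dense and local.} Let $r=\lceil w^{1/300}\rceil$. Let $\mathcal H$ be the $\mathcal G$-measurable event that $G$ satisfies the hypotheses of Lemma~\ref{lm:euler}, for a suitable constant $c_0$, and that $N_i<2r$ for all $i\in I$. Call a probability \emph{negligible} if it is $O(w^{-b})$ for every $b$. We show that
\begin{equation}\label{eq:good}
\P(\mathcal H^c)\text{ is negligible},\qquad\E[N_i^2\one_{\mathcal H}]\le C\quad(i\in I).
\end{equation}

\emph{Strands are short.} Consider the event that $i,\tau(i),\dots,\tau^{k-1}(i)$ are distinct rows of $J$. They carry $k$ edges of each matching, and these edges form a walk through $i$. If at least half of the rows are ineligible, the sum of $V$ over the edge lengths is at least $\Lambda^ak/2$. Summing the bound of Lemma~\ref{lm:marg} over such walks gives probability at most $C^{2k}e^{-\Lambda^ak/4}$. This is at most $e^{-k}$ for large $\Lambda$. If instead at least half are eligible, the conditional probability that none is marked is at most $e^{-ck}$. Thus
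\begin{equation}\label{eq:run}
\P\big(i,\tau(i),\dots,\tau^{k-1}(i)\text{ are distinct unmarked rows of }J\big)\le2e^{-ck}.
\end{equation}
The same holds for $\tau^{-1}$.

Let $\mathcal E$ be the event that every step $x\to\tau(x)$ whose span meets $J$ has length at most $rw$. By Lemma~\ref{lm:marg}, $\P(\mathcal E^c)$ is negligible. On $\mathcal E$, the first $r$ steps from $i\in I$ in either direction stay in $J$. So \eqref{eq:run} gives $\P(N_i\ge2k,\ \mathcal E)\le4e^{-ck}$ for $k\le r$. This proves both assertions about $N_i$.

By \eqref{eq:run}, outside a negligible event $\mathcal E$ holds and no orbit contains $r$ consecutive distinct unmarked rows of $J$. A strand between hubs that stays in $J$ then has its ends within $r^2w$ of each other. A strand that leaves $J$ cannot visit both sides of $J$, because $|J|\ge w^2$ when both sides are nonempty. Both of its ends are therefore within $r^2w$ of the same end of $J$. In either case its hubs differ by at most $r^2+1\le\rho$.

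\emph{Consecutive hubs are well connected.} Fix $b<L$. Call an edge long if its length exceeds $\Lambda_0w$. For a large constant $\Lambda_0$, Lemma~\ref{lm:marg} shows that a fixed set of at most $4w$ rows, or of at most $4w$ columns, carries more than $w/10$ long edges of $\pi$ with probability at most
\[
2^{4w}\big(Ce^{-\Lambda_0^a/2}\big)^{w/10}\le e^{-w}.
\]
Let $Q$ consist of the points within $2\Lambda_0w$ of $B_b\cup B_{b+1}$. Take $\Lambda\ge2\Lambda_0+2$, so that $Q\subseteq B_b^+\cap B_{b+1}^+$. Define
\[
S=\{i\in Q:\pi(i)\in Q\},\qquad S_0=\{i\in S\cap B_b:\pi'(i)\in Q\},\qquad T_0=\pi(S)\cap\pi'(S\cap B_{b+1}).
\]
Apply the preceding bound to the rows $B_b\cup B_{b+1}$ for both matchings, and to the columns $\pi'(B_{b+1})$ for $\pi$. Outside a negligible event, $|S_0|,|T_0|\ge0.7w$.

Condition on $\pi'$, on $S$, and on $\pi$ outside $S$. This determines $\pi(S)$, $S_0$ and $T_0$. The restriction of $\pi$ to $S$ is a random bijection on $O(w)$ points whose edge weights are all comparable. Reveal its values at $\lfloor w/2\rfloor$ rows of $S_0$, one at a time. Exchanging two values shows that, at each step, all unused columns have comparable conditional probabilities. At least $0.2w$ columns of $T_0$ are unused, so each step lands in $T_0$ with conditional probability at least $c$.

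Each success gives an eligible row $i\in B_b$ such that $\tau(i)\in B_{b+1}$ is eligible. These pairs of rows are disjoint. Independently for each pair, both rows are marked with probability at least $c$, and they then form a strand from hub $b$ to hub $b+1$. By Chernoff's bound there are at least $c_0w$ such strands outside a negligible event. This completes the proof of \eqref{eq:good}.

\smallskip\noindent\textbf{Step 4: Conclusion.} By \eqref{eq:crude} and \eqref{eq:good}, $\E[Y^2\one_{\mathcal H^c}]\le C\sum_i\gamma_i^2$. It remains to bound the contribution of $\mathcal H$.

Condition on $\mathcal G$ and the orientation. For a uniform bijection $\varphi$ on $k\ge2$ points, Hoeffding's variance formula \cite{Hoef} gives
\[
\Var\sum_ig(i,\varphi(i))\le\frac1{k-1}\sum_{i,j}g(i,j)^2\le2\,\E\sum_ig(i,\varphi(i))^2 .
\]
So the conditional variance of $Y$ has expectation at most $4\sum_i\gamma_i^2$.

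The conditional mean of $Y$ has the form $\sum_eh_es_e$, where $e$ runs over the strands, $s_e$ is the orientation of $e$, and $h_e$ is $\mathcal G$-measurable. Indeed, let $\bar g_b(j)$ be the average of $g(i,j)$ over the marked rows $i\in B_b$. Then $h_es_e$ is the sum of $\xi_i$ over the unmarked rows of $e$, plus a term $\pm\bar g_b(j)$ for each of the at most two edges of $e$ that join a hub $b$ to a column $j$. By Cauchy--Schwarz,
\[
\sum_eh_e^2\le3\sum_{i\in I}N_i\xi_i^2+3\sum_{\text{edges }(b,j)}\bar g_b(j)^2 .
\]
By \eqref{eq:good}, $\E[N_i\xi_i^2\one_{\mathcal H}]\le C\gamma_i^2$. By Jensen's inequality, the last sum has expectation at most $2\sum_i\gamma_i^2$. Finally, on $\mathcal H$, Lemma~\ref{lm:euler} gives $\E[(\sum_eh_es_e)^2\mid\mathcal G]\le3\sum_eh_e^2$. Hence $\E[Y^2\one_{\mathcal H}]\le C\sum_i\gamma_i^2$. \qed

\subsection{Homogeneity (Proof of Lemma~\ref{lm:homog})}

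For $1\le t<n$, let $E_t$ be the event that $\pi$ maps $[t]$ to itself. We first show that $\P(E_t)\ge e^{-Cw}$.

Let $\mathcal X(\pi)$ be the set of rows and columns whose edges cross between $[t]$ and its complement. For a set $\mathcal X$ of rows and columns, put $v(\mathcal X)=\sum_{x\in\mathcal X}V(x-t)$. There are at most $2k$ possible crossing edges of length $k$, so Lemma~\ref{lm:marg} gives $\E\,v(\mathcal X(\pi))\le Cw$. Thus $v(\mathcal X(\pi))\le C_1w$ with probability at least $1/2$. The number of sets with $v(\mathcal X)\le C_1w$ is at most
\[
e^{C_1w}\prod_{x\in[n]}\big(1+e^{-V(x-t)}\big)^2\le e^{Cw}.
\]
So one such set has $\P(\mathcal X(\pi)=\mathcal X)\ge e^{-Cw}$. It has the same number $N$ of rows and of columns on each side of the cut. Its $N!^2$ matchings by crossing edges each have weight at most $1$. By \eqref{eq:tri}, its $N!^2$ matchings by non-crossing edges each have weight at least $e^{-Cv(\mathcal X)}$. Replacing the former by the latter gives $\P(E_t)\ge e^{-Cw}$.

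Now let $g$ be symmetric with $|g|\le1$, and let $X=\sum_ig(i,\pi(i))$. For $0\le\lambda\le1$, the matrix with entries $e^{-V(i-j)+\lambda g(i,j)}$ is admissible. So Theorem~\ref{thm:var} bounds the second derivative of $\log\E e^{\lambda X}$ by $Cn$. By Jensen's inequality,
\[
\lambda\big(\E[X\mid E_t]-\E X\big)\le\log\E e^{\lambda(X-\E X)}-\log\P(E_t)\le Cn\lambda^2+Cw .
\]
Take $\lambda=\sqrt{w/n}$. Given $E_t$, the matrix of marginals is $P^{(t)}\oplus P^{(n-t)}$, where the superscript is the number of items. Choosing $g$ to be the sign of its difference from $P$ gives
\[
\big\|P-P^{(t)}\oplus P^{(n-t)}\big\|_1\le C\sqrt{nw}
\]
in the entrywise norm. The same holds with the two summands interchanged. This interchange rotates the list of displacement laws by $t$ places. Hence $\sum_i\|p_i-p_{i+t}\|_1\le C\sqrt{nw}$, with indices modulo $n$. Averaging over $t$ finishes the proof. \qed

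\section{Proofs for Parameter Estimation}\label{app:est}

By relabeling, we take $\sigma=\id$ in all upper bounds. Let $\delta=|\theta'-\theta|$ and $\theta_t=\theta+t(\theta'-\theta)$ for $0\le t\le1$. For every statistic $X$,
\begin{equation}\label{eq:score}
\frac d{dt}\E_{\theta_t}X=-\Cov_{\theta_t}(X,\mathcal S_t),\qquad\mathcal S_t=\sum_i\frac d{dt}V_{\theta_t}(\pi(i)-i),\qquad\Var_{\theta_t}\mathcal S_t\le Cn\delta^2 .
\end{equation}
The variance bound follows from Theorem~\ref{thm:var} and Lemma~\ref{lm:marg}, because $|\frac d{dt}V_{\theta_t}(k)|\le C\delta(1+|k/W_t|^{1+1/a})$. Applying this to indicators of events for $m$ independent samples gives
\begin{equation}\label{eq:tv}
\big\|\P_{\theta,\sigma}^{\otimes m}-\P_{\theta',\sigma}^{\otimes m}\big\|_{\mathrm{TV}}\le C\sqrt{mn}\,\min\{1,|\theta-\theta'|\}.
\end{equation}

\subsection{Separation (Proof of Proposition~\ref{prop:sep})}

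Suppose that no choice of $c_*$ and $c$ works. Then there is a sequence of triples $(n,\theta,\theta')$ with $\delta>0$ and
\[
\frac{\max\{W,W'\}}n\to0,\qquad\frac{\cD(q_\theta,q_{\theta'})}{W\min\{1,\delta\}}\to0 .
\]
By both parts of Lemma~\ref{lm:marg}, the first absolute moment of $q_\theta$ is of order $W$. Hence $W'\asymp W$, and $\delta$ is bounded. Pass to a subsequence along which $\alpha$, $\alpha'$, $W'/W$, $w/W$ and $(\theta'-\theta)/\delta$ converge.

\smallskip\noindent\textbf{Step 1: Passing to a limit.} In this proof, $p_i$ and $p_i'$ are the laws of the rescaled displacement $x_i=(\pi(i)-i)/W$ under $\theta$ and $\theta'$. Their averages $p$ and $p'$ are symmetric, because $P$ is. Put $\nu=(p'-p)/\delta$. By \eqref{eq:score}, Theorem~\ref{thm:var} and Cauchy--Schwarz, any functions $g_i$ satisfy
\begin{equation}\label{eq:resp}
\frac1{n\delta}\Big|\sum_i\int g_i\,d(p_i'-p_i)\Big|\le C\sup_t\Big(\frac1n\sum_i\E_{\theta_t}g_i(x_i)^4\Big)^{1/4}.
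\end{equation}
Take $g_i(x)=|x|^b\operatorname{sign}\nu(\{x\})$. It follows that each moment of $|\nu|$, including its total mass, is bounded along the sequence. The same holds for $p$ and $p'$. Along a further subsequence, $p,p',\nu$ converge to limits $p_\infty,p'_\infty,\nu_\infty$ against all continuous functions of polynomial growth.

\smallskip\noindent\textbf{Step 2: The limit $\nu_\infty$ is not zero.} Let $\psi(x)=(V_\theta(Wx)-V_{\theta'}(Wx))/\delta$. These functions have a common polynomial bound and converge locally uniformly to a function $\psi_\infty$. If $\delta\not\to0$, then $\psi_\infty$ is a nonzero multiple of the difference of two distinct power functions. If $\delta\to0$, then $\psi_\infty(x)=|x|^{\lim\alpha}(b_1\log|x|+b_2)$ with $(b_1,b_2)\ne0$. In both cases $\psi_\infty(0)=0$, and $\psi_\infty$ has at most one positive zero. So we can choose $k\in\{w,2w\}$ with $\psi_\infty(\lim k/W)\ne0$.

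Choose at least $n/4$ disjoint pairs of rows $(i,i+k)$. Condition on the values at all unpaired rows and on the unordered set of values at each pair. Under both $\theta$ and $\theta'$, the orders within the pairs are then independent Bernoulli variables.

Fix a small $\epsilon>0$. By Lemma~\ref{lm:marg}, a given pair has one value in $[i,i+\epsilon w]$ and the other in $[i+k-\epsilon w,i+k]$ with probability at least $c\epsilon^2$. On this event, its log-odds are bounded under both parameters. They differ by $\delta$ times a number that is close to $2\psi_\infty(\lim k/W)$ when $\epsilon$ is small. By the chain rule,
\[
\liminf\frac{\KL(\P_{\theta,\id}\|\P_{\theta',\id})}{n\delta^2}>0 .
\]
On the other hand, the normalizing constants cancel in the sum
\[
\KL(\P_{\theta,\id}\|\P_{\theta',\id})+\KL(\P_{\theta',\id}\|\P_{\theta,\id})=n\delta^2\int\psi\,d\nu .
\]
Hence $\int\psi_\infty\,d\nu_\infty>0$, and $\nu_\infty\ne0$.

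\smallskip\noindent\textbf{Step 3: A Fourier identity.} For a measure $\mu$, write $\widetilde\mu(\omega)=\int e^{\ii\omega x}d\mu(x)$. Fix $\omega$. The mean of $\cos(\omega k/W)$ under $q_\theta$ is $\frac1n\sum_i|\widetilde p_i(\omega)|^2$, and similarly for $\theta'$. This test function is $|\omega|/W$-Lipschitz in $k$. So our assumption on $\cD$ gives
\[
\frac1{n\delta}\operatorname{Re}\sum_i(\widetilde p_i{}'-\widetilde p_i)\,\overline{(\widetilde p_i{}'+\widetilde p_i)}\to0,
\]
with all transforms evaluated at $\omega$. Write $\widetilde p_i{}'+\widetilde p_i=\widetilde p\,{}'+\widetilde p+z_i$. We have $|z_i|\le4$, and $\frac1n\sum_i|z_i|\to0$ by Lemma~\ref{lm:homog}. Apply \eqref{eq:resp} to $g_i(x)=\operatorname{Re}(\bar z_ie^{\ii\omega x})$. It shows that the contribution of the $z_i$ tends to zero, however small $\delta$ is. Transforms of symmetric measures are real, so
\begin{equation}\label{eq:prod}
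(\widetilde p_\infty+\widetilde p\,{}'_\infty)\,\widetilde\nu_\infty=0\quad\text{on }\mathbb R .
\end{equation}

\noindent\textbf{Step 4: The contradiction.} We show that the first factor in \eqref{eq:prod} is nonzero on a dense set. Then $\nu_\infty=0$, contrary to Step 2.

Suppose first that one of the limiting exponents is at least $2$. By Lemma~\ref{lm:marg}, the corresponding limit law has all exponential moments. Multiplying \eqref{eq:prod} by $\lim\delta$ gives $p_\infty*p_\infty=p'_\infty*p'_\infty$, so the other limit law has them too. The first factor is therefore entire. It equals $2$ at the origin, so its zeros are isolated.

Suppose next that both limiting exponents are below $2$. For $\alpha<2$, the function $e^{-|x|^\alpha}$ is the characteristic function of the symmetric stable density $f_\alpha(\zeta)$, which is positive and jointly continuous in $(\alpha,\zeta)$. In particular, $A_{ij}=e^{-V(i-j)}$ is the Gram matrix of some vectors $v_1,\dots,v_n$. Let $H_{ij}=Z(\{i\}|\{j\})/Z$, so that $P_{ij}=A_{ij}H_{ij}$. Up to a positive factor, $H$ is the Gram matrix of the symmetric tensor products $\prod_{k\ne i}v_k$. Hence
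\[
h(\zeta):=\frac1n\sum_{i,j}H_{ij}e^{\ii\zeta(j-i)/W}\ge0,\qquad\widetilde p(\omega)=\int f_\alpha(\zeta-\omega)h(\zeta)\,d\zeta .
\]
The Fourier transform of $(1-|\zeta|)_+$ is $F(x)=2(1-\cos x)/x^2\ge0$. Since $H_{ij}\ge P_{ij}$, Lemma~\ref{lm:marg} gives
\[
\int_{-1}^1h(\zeta)\,d\zeta\ge\frac1n\sum_{i,j}H_{ij}F\Big(\frac{j-i}W\Big)\ge\int F\,dp\ge c .
\]
Thus $\widetilde p(\omega)\ge c\min_{|\zeta|\le1}f_\alpha(\zeta-\omega)$, and $\widetilde p_\infty$ is positive everywhere. The same argument, at scale $W'$, applies to $\widetilde p\,{}'_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:metric}}

\textbf{Upper bound.} Let $\pi,\pi'$ be a pair of samples. For $k\ge0$, let $M_k$ count the items with $\pi(i)-\pi'(i)>k$. Then
\[
\Var M_k=\E\Var(M_k\mid\pi')+\Var\E[M_k\mid\pi'].
\]
Apply Theorem~\ref{thm:var} to $\pi$ in the first term and to $\pi'$ in the second. In both cases the summands lie in $[0,1]$. Jensen's inequality and Lemma~\ref{lm:marg} give
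\[
\Var M_k\le C\sum_i\P(\pi(i)-\pi'(i)>k)^{1/2}\le Cne^{-cV(k)}.
\]
The same bound holds for the left tail. Step 1 of the algorithm uses at least $cm$ independent pairs, so by Minkowski's inequality,
\[
\|\cD(\hat q,q_\theta)\|_{L^2}\le\frac C{\sqrt{mn}}\sum_{k\ge0}e^{-cV(k)}\le\frac{CW}{\sqrt{mn}} .
\]
By the choice of $\hat\theta$, we have $\cD(q_{\hat\theta},q_\theta)\le2\cD(\hat q,q_\theta)+(mn)^{-1/2}$. Proposition~\ref{prop:sep} now gives the risk bound.

\smallskip\noindent\textbf{Lower bounds.} Choose two parameters that differ by $c/\sqrt{mn}$ in the given coordinate. By \eqref{eq:tv}, the laws of the samples are within total variation distance $1/2$. So under one of them, any estimator errs by at least half the difference with probability at least $1/4$. If $m=1$, draw $\sigma$ uniformly at random. The observation is then uniform on $S_n$ for every $\theta$, so the worst-case risk is at least $c$.

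\smallskip\noindent\textbf{Running time.} By \eqref{eq:tv}, $\cD(q_\theta,q_{\theta'})\le Cn^{3/2}|\theta-\theta'|$. It therefore suffices to search a grid of mesh $(mn)^{-3}$ in $\Theta_n$. Each $P^\theta_{ij}$ is a ratio of permanents whose nonzero entries lie in $[e^{-(n/a)^{1/a}},1]$. These entries can be rounded to any inverse-polynomial relative accuracy with polynomially many bits.

The algorithm of Jerrum, Sinclair and Vigoda \cite{JSV} approximates the permanent of a nonnegative matrix to relative error $\epsilon$, with failure probability $\eta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$. We use it to compute all the marginals at all grid points to relative error $(mn)^{-3}$, with total failure probability at most $1/(mn)$. This changes the risk by $O(1/(mn))$. \qed

\subsection{Proof of Theorem~\ref{thm:center}}\label{app:center}

For an integer $s\ge1$, define
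\[
U(s)=U_\theta(s)=\frac{s^2}{w^{1+2\alpha}}\sum_{d=0}^w(s+d)^{2\alpha-2}.
\]
This function is increasing and satisfies $U(2s)\le CU(s)$. Comparing the sum with an integral gives $U(s)\asymp1/N_\alpha(w/s)$ for $s\le w$. In particular, $U(w)\asymp1$.

\begin{lemma}\label{lm:hell}
Let $\theta\in\Theta_n$, $i<k$ and $s=k-i$.
\begin{enumerate}
\item If $s\le2w$, then $\KL(\P_{\theta,(i\,k)}\|\P_{\theta,\id})\le CU(s)$.
\item If $|\alpha-1|\ge a/2$, then $\mathsf H^2:=\sum_j(\sqrt{P_{ij}}-\sqrt{P_{kj}})^2\ge c\min\{1,U(s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:marg}, there is a constant $\Lambda\ge2$ such that rows of $P$ more than $\Lambda w$ apart have total variation distance at least $1/2$. So assume that $s\le\Lambda w$. Put
\[
u_j=V(j-k)-V(j-i),\qquad\Delta=u_{\pi(i)}-u_{\pi(k)},\qquad\pi\sim\P_{\theta,\id}.
\]
Exchanging $\pi(i)$ and $\pi(k)$ multiplies the probability by $e^{-\Delta}$ and negates $\Delta$. Therefore
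\begin{equation}\label{eq:kl}
\KL(\P_{\theta,(i\,k)}\|\P_{\theta,\id})=\E\Delta=\E[\Delta\tanh(\Delta/2)]\le\tfrac12\E\Delta^2 .
\end{equation}
If $j$ is at distance $d$ from $[i,k]$, then $|u_j|\le Cs(s+d)^{\alpha-1}w^{-\alpha}$ and $P_{ij}+P_{kj}\le Ce^{-V(d)}/w$. It follows that
\begin{equation}\label{eq:u2}
\sum_ju_j^2(P_{ij}+P_{kj})\le CU(s).
\end{equation}
Indeed, the terms with $1\le d\le w$ contribute $O(U(s))$ by definition. Those with $d=0$ contribute $O((s/w)^{1+2\alpha})$, and those with $d>w$ contribute $O((s/w)^2)$. Both are $O(U(s))$. Together, \eqref{eq:kl} and \eqref{eq:u2} prove part 1.

For part 2, since $c_*$ is small, we may assume by reflection that $k+(2\Lambda+3)w\le n$. For $d\ge0$,
\[
u_{k+d}=-\alpha W^{-\alpha}\int_0^s(d+y)^{\alpha-1}dy .
\]
Let $0\le d\le w$ and $(2\Lambda+2)w\le d'\le(2\Lambda+3)w$. Then $d'+y\ge2(d+y)$ for $0\le y\le s$. Since $|\alpha-1|\ge a/2$, we get
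\[
C\ge|u_{k+d}-u_{k+d'}|\ge c|u_{k+d}|\ge cs(s+d)^{\alpha-1}w^{-\alpha}.
\]
Each event $\{\pi(i)=k+d,\ \pi(k)=k+d'\}$ has probability at least $c/w^2$. As $\Delta\tanh(\Delta/2)\ge0$, summing over $d$ and $d'$ in \eqref{eq:kl} gives $\E\Delta\ge cU(s)$. Finally, by Cauchy--Schwarz and \eqref{eq:u2},
\[
cU(s)\le\E\Delta=\sum_ju_j(P_{ij}-P_{kj})\le C\,\mathsf H\sqrt{U(s)} .\qedhere
\]
\end{proof}

\noindent\textbf{Lower bound.} The transpositions $(i\ \,i+2s)$ number at least $n/2$, and any two of them are at least $2s$ apart in the maximum norm. So a successful estimate identifies the true one. By Lemma~\ref{lm:hell} and Fano's inequality, the average probability of success is at most $(CmU(s)+\log2)/\log(n/2)$. This is at most $1/2$ when $m\le cN_\alpha(w/s)\log n$.

\smallskip\noindent\textbf{Upper bound.} By Theorem~\ref{thm:metric}, $|\hat\theta-\theta|\le1/\log n$ with probability at least $0.99$. On this event, $|\hat\alpha-1|\ge a/2$ and $U_{\hat\theta}(\lceil s/2\rceil)\asymp U_\theta(s)$.

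Condition on such a $\hat\theta$, and suppose first that the $m_0$ rankings set aside are drawn from $\P_{\hat\theta,\sigma}$. Consider an item with central position $i$ and a label $k$ with $|k-i|\ge\lceil s/2\rceil$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $k$ scores at least as well as $i$ is at most
\[
2(1-\mathsf H^2/2)^{m_0}\le2e^{-cm_0U_\theta(s)},
\]
where the factor $2$ allows for the approximation of the marginals. If $m\ge CN_\alpha(w/s)\log n$, a union bound shows that with probability at least $0.99$ every label is within $\lceil s/2\rceil-1$ of the truth. The $j$th smallest label is then within the same distance of $j$. Hence $\max_i|\hat\sigma(i)-\sigma(i)|\le2\lceil s/2\rceil-2<s$.

The rankings set aside are in fact drawn from $\P_{\theta,\sigma}$, independently of $\hat\theta$. By \eqref{eq:tv} and Theorem~\ref{thm:metric}, this changes the probability of success by at most
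\[
C\sqrt{m_0n}\;\E\min\{1,|\hat\theta-\theta|\}\le C\sqrt{\epsilon_0}.
\]
This constant $C$ does not depend on $\epsilon_0<1/4$, so we can choose $\epsilon_0$ to make the bound at most $0.01$. \qed

\smallskip\noindent\textbf{Proof of Remark~\ref{rem:footrule}.} Let $\alpha=1$, $i=1$ and $k=2$. Then $|\Delta|\le2/W$, and $\Delta=0$ unless one of the two items is placed first. That event has probability at most $C/w$. By \eqref{eq:kl}, the divergence per sample is at most $C/w^3$. \qed

\subsection{Proof of Proposition~\ref{prop:mle}}

We use the earlier estimates with $a/2$ in place of $a$, so that they apply in a neighborhood of $\Theta_n$. Define
\[
F_\theta(\sigma)=\frac1m\sum_{l,i}V_\theta(\pi^{(l)}(i)-\sigma(i)),\qquad e(\theta)=\E_\theta F_\theta(\id).
\]
The normalizing constant does not depend on the center. Maximizing the likelihood over the center and differentiating in $\beta$ shows that any maximizer satisfies
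\begin{equation}\label{eq:mle}
\min_\sigma F_{\theta'}(\sigma)=e(\theta').
\end{equation}

Choose at least $n/4$ disjoint pairs $(i,i+w)$. Call a pair \emph{reversed} if every sample has $\pi(i)\in[i+2w/3,i+w]$ and $\pi(i+w)\in[i,i+w/3]$. By Lemma~\ref{lm:marg}, each pair is reversed with probability at least $c^m$. Let $\sigma^*$ transpose all reversed pairs. Each of them lowers $F_\theta$ by at least $2(V(2w/3)-V(w/3))\ge c$.

The number of reversed pairs is at most $n$ and has mean at least $c^mn/4$. Also, $\Var F_\theta(\id)\le Cn$ by Theorem~\ref{thm:var}. So there is $b=b(a,m)>0$ such that, for large $n$,
\[
\P\big(F_\theta(\sigma^*)\le e(\theta)-bn\big)\ge b .
\]
If $|\theta'-\theta|\le\epsilon$, then $|e(\theta')-e(\theta)|\le C\epsilon n$ by \eqref{eq:score}, Theorem~\ref{thm:var} and Lemma~\ref{lm:marg}. Since $\sigma^*$ moves each item by at most $w$, Lemma~\ref{lm:marg} also gives
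\[
\E\sup_{|\theta'-\theta|\le\epsilon}|F_{\theta'}(\sigma^*)-F_\theta(\sigma^*)|\le C\epsilon n .
\]
Take $\epsilon$ to be a small multiple of $b^2$. By Markov's inequality, with probability at least $b/2\ge\epsilon$ we have $F_{\theta'}(\sigma^*)<e(\theta')$ for all $\theta'$ within $\epsilon$ of $\theta$. On this event, none of them satisfies \eqref{eq:mle}. \qed

\end{document}
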